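# When Concavity Is Not Needed: A Short Proof of Dynamic Noncomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble that pays contributors by a proper score, and also lets their reports move future serving weights, need not elicit truthful reports. The dynamic noncomposition theorem (Anonymous, 2026, Theorem 1) says when a misreport pays, identifies the best one when the allocation stake is small, and describes misreports that safe detectors miss. We give a shorter, self-contained proof of the whole theorem. Its one substantial part is the formula for the best misreport, previously obtained from a stationarity equation by strong concavity or by the implicit function theorem. We compare utility values instead: every profitable deviation is as small as the stake, and on that scale the gain converges to a quadratic. One chain of inequalities then gives the optimizer and the optimal value, locally and globally. The original extra hypothesis for global optimality is not needed, nor is a second derivative of the rent.

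## 1 Introduction

A contributor to an adaptive ensemble is rewarded twice for a report: by a transfer when the label arrives, and by the serving weight it holds afterwards. Anonymous (2026), hereafter *the source paper*, shows that the second reward can defeat the truthfulness of the first. A small misreport costs a quadratic amount in transfers and can earn a linear amount in weight.

That comparison gives a profitable deviation at once. The work lies in locating the *best* deviation, and this note shows that the same comparison does that too.

**Contributions.** **A shorter proof (Section 3 and Appendix A).** We prove all four parts of the theorem from the model's definitions. The optimum is found without a Hessian of the utility, a stationarity equation, or a separate global argument. **Fewer hypotheses (Theorem 1(b)).** The optimum is global for every score the theorem covers. **A repaired step (Proposition 1).** The original proof asserts local strong concavity, which the stated assumptions do not imply. The theorem is nevertheless true, for every maximizer.

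## 2 The mechanism, reduced to one identity

### 2.1 Primitives and utility

The model is the source paper's. In each epoch $t\le H$, each of $n\ge2$ agents holds a component $b_j$ in the probability simplex $\Delta^{K-1}$ and reports $r_j\in\Delta^{K-1}$. Given the components, the label has law $\bar p=\frac1n\sum_j b_j$. It arrives after a delay $D_t$ that is independent of reports and labels. Agent $i$ is then paid $\alpha\Delta_i$ exactly once, where $\alpha>0$ and

$$\Delta_i(r,y)=\mathcal S(\bar r,y)-\mathcal S(\bar r_{-i},y).$$

Here $\bar r$ averages all reports, the subscript $-i$ marks an average omitting agent $i$, and $\mathcal S$ is a strictly proper score, finite at interior reports. Settled marginals determine later serving weights $\hat s_{i,u}\in[0,1]$. Utility is

$$U_i=\mathbb E\sum_{t\le H}\beta^{t+D_t}\alpha\,\Delta_i(r_{\cdot,t},y_t)+\chi_i\,\mathbb E\sum_{u\le H}\beta^u\hat s_{i,u},$$

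with stake $\chi_i\ge0$ and discount $\beta\in(0,1]$, where $\beta<1$ if $H=\infty$.

Write $\mathcal S(r,q)=\sum_y q_y\mathcal S(r,y)$, which is affine in $q$, and put $\phi(q)=\mathcal S(q,q)$. Properness gives

$$\mathcal S(r,q)\le\phi(q),\qquad\text{with equality at }q=r.\tag{1}$$

### 2.2 The gain: rent minus regret

Fix an epoch $t$ and its components. Agent $i$ reports $b_i+h$ in that epoch, and all other reports are truthful. The deviation lies in

$$\mathcal F=\{h\in\mathcal T:\ b_i+h\in\Delta^{K-1}\},\qquad\mathcal T=\{h:\mathbf 1^\top h=0\}.$$

Neighborhoods, derivatives and inverses are taken along $\mathcal T$, and $\Pi_{\mathcal T}$ is the orthogonal projection onto it.

Let $\mathcal D\subseteq\mathcal F$ be any set of allowed deviations that contains a neighborhood of $0$. A ball $\{\|h\|\le\rho\}$ gives the source paper's local problem, and the set of all allowed deviations gives its global problem.

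The *rent* $\mathcal R_i(h)$ is the change in the second term of $U_i$. It vanishes at $0$, and it is bounded because weights lie in $[0,1]$. In the first term of $U_i$ only the epoch-$t$ transfer changes. Its leave-one-out score does not involve $h$, and its discount factors out by independence. Hence

$$\Delta U_i(h):=U_i(h)-U_i(0)=\mathcal R_i(h)-A\,\ell(h),\qquad \ell(h):=\phi(\bar p)-\mathcal S(\bar p+h/n,\bar p),\tag{2}$$

where $A=\alpha\,\mathbb E\beta^{t+D_t}$. We call $\ell$ the *regret*. The source paper includes a positive normalizing factor in $A$; only $A>0$ is used below.

## 3 Noncomposition follows from comparing values

### 3.1 The regret is quadratic near the truth and never much smaller

We keep the source paper's assumptions and their labels.

- **(S1)** The points $\bar p$, $b_j$ and $\bar b_{-j}$ are interior, $\phi$ is $C^2$ near them, and $Q:=n^{-2}\nabla^2\phi(\bar p)$ is positive definite on $\mathcal T$.
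- **(S2)** $\mathcal R_i(h)=\langle a_i,h\rangle+o(\|h\|)$.
- **(S3)** $\Pi_{\mathcal T}a_i\ne0$.
- **(S4)** $\chi_i>0$.

**Lemma 1 (Regret).** *Assume (S1).*

*(i) The regret is continuous near $0$, and $\ell(h)=\frac12h^\top Qh+o(\|h\|^2)$.*

*(ii) There is $\gamma>0$ with $\ell(h)\ge\gamma\|h\|^2$ for all $h\in\mathcal F$.*

(Proof: Appendix A.)

### 3.2 Theorem 1: dynamic noncomposition

The last two parts of the theorem concern repeated deviations. Let $Z_k\in[-B,B]$ be agent $i$'s $k$-th settled marginal. Let $\mathcal H_{k-1}$ be the full history before it settles, which includes $Z_1,\dots,Z_{k-1}$. A policy is *adapted* if its deviation $h_k$ is $\mathcal H_{k-1}$-measurable. For these two parts the source paper also assumes:

- **(S1′)** Given the history, a stage deviation $h$ satisfies $\mathbb E[Z_k\mid\mathcal H_{k-1}]\ge\bar\Delta^0_k-\frac12h^\top Q_kh$. Here $\bar\Delta^0_k>0$ and $Q_k\succ0$ are the conditional truthful marginal and curvature.

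The null $H_0$ consists of the laws under which $\mathbb E[Z_k\mid Z_1,\dots,Z_{k-1}]\ge0$ almost surely for every $k$. A detector is a stopping time of $(Z_k)$. It is *$\delta$-safe* if, under every law in $H_0$, it ever stops with probability at most $\delta$.

**Theorem 1 (Dynamic noncomposition; Anonymous, 2026, with (b) strengthened).** *Assume (S1) and (S2).*

**(a) First-order dichotomy.** *The one-sided derivative of $U_i$ at $0$ along $h\in\mathcal T$ is $\langle a_i,h\rangle$. So truthfulness holds to first order exactly when $\Pi_{\mathcal T}a_i=0$. Under (S3) and (S4) there are directions with $\langle a_i,h\rangle>0$, and each has $U_i(sh)>U_i(0)$ for all small $s>0$.*

**(b) Weak-externality optimum.** *Let the rent be $\varepsilon\widetilde{\mathcal R}_i$, where $\widetilde{\mathcal R}_i$ is fixed, continuous near $0$, and differentiable at $0$ with gradient $\tilde a_i$. For small $\varepsilon>0$ the gain attains its maximum on $\mathcal D$. As $\varepsilon\to0$, uniformly over maximizers $h^\star_\varepsilon$,*

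$$h^\star_\varepsilon=\frac{\varepsilon}{A}Q^{-1}\Pi_{\mathcal T}\tilde a_i+o(\varepsilon),\qquad \max_{\mathcal D}\Delta U_i=\frac{\varepsilon^2}{2A}\|\Pi_{\mathcal T}\tilde a_i\|^2_{Q^{-1}}+o(\varepsilon^2).$$

**(c) Cushion.** *Under (S1′), a stage deviation in the ellipsoid $h^\top Q_kh\le2\bar\Delta^0_k$ leaves the conditional mean of $Z_k$ nonnegative. For the binary Brier score and $h=(c,-c)$, the ellipsoid is $|c|\le\sqrt{\bar\Delta^0_k/\mu_i}$ with $\mu_i=n^{-2}$. This radius increases with the truthful marginal and vanishes with it.*

**(d) Invisibility.** *Assume (S1′), and that given the history the next label is a fresh draw from $\bar p$. Every adapted policy that stays in these ellipsoids induces a law in $H_0$. Each $\delta$-safe detector therefore misses each such policy with probability at least $1-\delta$.*

The original part (b) asks that $\widetilde{\mathcal R}_i$ be $C^2$ with bounded second derivative. It claims a global maximum only when the settlement term is quadratic or has a global negative-definite Hessian bound. Both its local and its global claims are special cases of the statement above.

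*Proof kernel.* The rent is at most $C\varepsilon\|h\|$ and the cost is at least $A\gamma\|h\|^2$, so only deviations $h=\varepsilon z$ with bounded $z$ can pay. For these, the gain divided by $\varepsilon^2$ converges uniformly to a quadratic, whose peak gives (b). Part (a) reads off the linear term of (2), and (c) and (d) follow by conditioning. Full proof: Appendix A. □

**A worked instance.** With unit parameters and stake scale $\varepsilon$, the source paper's two-agent example has gain $0.4\varepsilon(0.4s-s^2)-s^2/4$. Setting $s=\varepsilon z$ and dividing by $\varepsilon^2$ gives $0.16z-z^2/4-0.4\varepsilon z^2$. The limit peaks at $z=0.32$, in agreement with the exact optimum $0.32\varepsilon/(1+1.6\varepsilon)$.

### 3.3 Uniqueness is a separate question

The original statement does not assert that the maximizer is unique, but its proof derives this from local strong concavity. Uniqueness does hold in the source paper's two global cases. It can fail under (S1) alone, which is why (b) speaks of every maximizer. Theorem 1 does not depend on the following result.

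**Proposition 1 (Uniqueness).** *In Theorem 1(b), let $\widetilde{\mathcal R}_i$ be $C^2$ near $0$.*

*(i) If $\nabla^2\ell\succeq Q_0$ near $0$ for a fixed $Q_0\succ0$, the maximizer is unique for small $\varepsilon$. This covers the Brier score, the source paper's Hessian hypothesis, and every $\phi$ that is $C^3$ near $\bar p$.*

*(ii) Some instance satisfying (S1)–(S4), with rent smooth near $0$, has more than one maximizer for arbitrarily small $\varepsilon$.*

(Proof: Appendix B.)

## 4 Related work, limitations, and conclusion

**Related work.** The model and the theorem are due to Anonymous (2026). Its proof of (b) bounds the Hessian of the gain, deduces strong concavity, solves the stationarity equation in two passes, and checks a boundary sphere. A second concavity argument handles the global claim.

The closest other result is Theorem 3.2 of Lovén & Tarkoma (2026), which gives the same optimizer formula for a static side payoff and is already global. It builds a branch of critical points by the implicit function theorem and identifies that branch with the maximizer through Berge's theorem. It requires a $C^3$ expected score, so it does not cover (S1). Our proof of (b) uses only Taylor's theorem and the existence of a maximum on a closed ball.

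The ingredients are classical, and we prove each where it is used. The tangent-plane view of proper scores goes back to Savage (1971); see also Gneiting & Raftery (2007). Monotonicity of the regret along segments is due to Nau (1985, Proposition 3). Fissler & Ziegel (2019, Propositions 2.5 and 2.9) use it to pass from local to global separation, as Lemma 1(ii) does. Boutilier (2012) and Oesterheld et al. (2023) bound misreports through the curvature of the score. Finding the rate, rescaling, and maximizing the limit is the standard method for M-estimators (Kim & Pollard, 1990; van der Vaart & Wellner, 1996, Section 3.2). Our contribution is to show that these ideas suffice for the whole theorem.

**Limitations.** The simplification concerns part (b) and the geometry behind it. Parts (a), (c) and (d) were already short, and our arguments for them are essentially the source paper's. As there, (S2) and (S1′) are hypotheses. We do not recover the $O(\varepsilon^2)$ error in the optimizer that Lovén & Tarkoma obtain from their extra smoothness. The source paper's other theorems and its experiments are outside this note.

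**Conclusion.** Dynamic noncomposition needs curvature of the score at one point, together with properness. Concavity of the agent's objective plays no role.

## AI use statement

This note was written by an AI system. The proofs rely on no computation and have not been machine-checked.

## Appendix roadmap

| § | Contents | Supports |
|---|---|---|
| A | The complete proof, starting from identity (2) | Lemma 1 and Theorem 1 |
| B | A uniqueness criterion and a counterexample | Proposition 1 only |

## A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** For $h\in\mathcal F$, put $r=\bar p+h/n=\frac{n-1}{n}\bar b_{-i}+\frac1n(b_i+h)$. This point is interior because $\bar b_{-i}$ is, so every score below is finite.

*(i)* Let $h$ be small. By (1), the function $\phi-\mathcal S(r,\cdot)$ attains its minimum $0$ at $r$, so its gradient vanishes there. Its Hessian is that of $\phi$, and its value at $\bar p$ is $\ell(h)$. Taylor's theorem about $r$ therefore gives

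$$\ell(h)=\phi(\bar p)-\phi(r)-\langle\nabla\phi(r),\bar p-r\rangle=\frac1{2n^2}\,h^\top\nabla^2\phi(\xi)\,h$$

for some $\xi$ between $\bar p$ and $r$. The middle expression is continuous in $h$. The last is $\frac12h^\top Qh+o(\|h\|^2)$, since $\nabla^2\phi$ is continuous at $\bar p$.

*(ii)* Let $0<\theta<1$ and $q=(1-\theta)\bar p+\theta r$. By (1), the affine function $g=\mathcal S(q,\cdot)-\mathcal S(r,\cdot)$ satisfies $g(q)\ge0\ge g(r)$. Hence

$$\ell(h)-\ell(\theta h)=g(\bar p)=\frac{g(q)-\theta g(r)}{1-\theta}\ge0.$$

By (i) and $Q\succ0$, there is $\lambda>0$ with $\ell\ge\lambda\|\cdot\|^2$ on a neighborhood of $0$. Since $\mathcal F$ is bounded, we can fix $\theta$ so that $\theta\mathcal F$ lies in this neighborhood. Then $\ell(h)\ge\ell(\theta h)\ge\lambda\theta^2\|h\|^2$ for all $h\in\mathcal F$. □

**Proof of Theorem 1.**

*(a)* By (2), (S2) and Lemma 1(i), $\Delta U_i(sh)=s\langle a_i,h\rangle+o(s)$. This gives the derivative, and a positive gain for small $s>0$ whenever $\langle a_i,h\rangle>0$. If $\Pi_{\mathcal T}a_i=0$, every such derivative is zero. Otherwise the derivative along $h=\Pi_{\mathcal T}a_i$ is positive.

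*(b)* Put $v=A^{-1}Q^{-1}\Pi_{\mathcal T}\tilde a_i$.

*Step 1 (only small deviations pay).* The ratio $\widetilde{\mathcal R}_i(h)/\|h\|$ is bounded near $0$ by differentiability, and away from $0$ because the rent is bounded. Let $C>0$ be an upper bound for it. By (2) and Lemma 1(ii),

$$\Delta U_i(h)\le\|h\|\,\big(C\varepsilon-A\gamma\|h\|\big)\qquad(h\in\mathcal D).$$

Set $M=\max\{C/(A\gamma),\|v\|\}$. The gain is zero at $0$ and negative outside the ball $\|h\|\le M\varepsilon$. For small $\varepsilon$, this ball lies in $\mathcal D$ and the gain is continuous on it. So maximizers exist, and each has the form $\varepsilon z_\varepsilon$ with $\|z_\varepsilon\|\le M$.

*Step 2 (rescale and compare).* By the expansions of $\widetilde{\mathcal R}_i$ and $\ell$ at $0$, the function $F_\varepsilon(z)=\varepsilon^{-2}\Delta U_i(\varepsilon z)$ converges uniformly on $\|z\|\le M$ to

$$F(z)=\langle\tilde a_i,z\rangle-\tfrac A2\|z\|_Q^2=\tfrac A2\|v\|_Q^2-\tfrac A2\|z-v\|_Q^2,$$

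where $\|z\|_Q^2=z^\top Qz$. Let $\omega_\varepsilon\to0$ be the uniform error. Since $z_\varepsilon$ does at least as well as $v$,

$$F(v)-\omega_\varepsilon\ \le\ F_\varepsilon(v)\ \le\ F_\varepsilon(z_\varepsilon)\ \le\ F(v)-\tfrac A2\|z_\varepsilon-v\|_Q^2+\omega_\varepsilon .$$

Thus $\|z_\varepsilon-v\|_Q^2\le4\omega_\varepsilon/A$ and $|F_\varepsilon(z_\varepsilon)-F(v)|\le\omega_\varepsilon$. As $F(v)=\frac1{2A}\|\Pi_{\mathcal T}\tilde a_i\|_{Q^{-1}}^2$, these are the two claims.

*(c)* On the ellipsoid, the right side of (S1′) is nonnegative. The Brier score $-\frac12\|q-e_y\|^2$ has $\phi(q)=\frac12(\|q\|^2-1)$, so $Q_k=n^{-2}I$. For $h=(c,-c)$ this gives $h^\top Q_kh=2\mu_ic^2$, and the stated radius follows.

*(d)* Given $\mathcal H_{k-1}$, the deviation $h_k$ is fixed and the label still has law $\bar p$. So (c) applies and gives $\mathbb E[Z_k\mid\mathcal H_{k-1}]\ge0$. By the tower property, $\mathbb E[Z_k\mid Z_1,\dots,Z_{k-1}]\ge0$. The law of the stream is therefore in $H_0$, where a $\delta$-safe detector stops with probability at most $\delta$. □

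## B Proof of Proposition 1

*(i)* On a fixed small ball, the gain has Hessian $\varepsilon\nabla^2\widetilde{\mathcal R}_i-A\nabla^2\ell$, which is negative definite for small $\varepsilon$. By Step 1 above, that ball eventually contains every maximizer, so there is only one. If $\phi$ is $C^3$ near $\bar p$, the formula in the proof of Lemma 1(i) shows that $\ell$ is $C^2$ near $0$ with $\nabla^2\ell(0)=Q$. We may then take $Q_0=Q/2$.

*(ii)* We change the score in the source paper's worked instance. Take $n=K=H=2$ and $\alpha=\beta=1$, so $A=1$. Identify a distribution on $\{0,1\}$ with the probability of $1$, and let $b=(0.3,0.7)$. Choose $\phi\in C^2[0,1]$ with

$$\phi''(\tfrac12+x)=1+x\sin(x^{-2})\quad(x\ne0),\qquad\phi''(\tfrac12)=1.$$

Since $\phi''\ge\frac12$, the bounded score $\mathcal S(r,y)=\phi(r)+\phi'(r)(y-r)$ is strictly proper and satisfies (S1).

Let the first label settle in time to set agent 1's second-epoch weight to $\frac12+\eta(\Delta_1-\Delta_2)$, with $\eta>0$ small enough to keep it in $[0,1]$. Let $\chi_1=\varepsilon$, and let agent 1's first report be $0.3+s$ with $s\in[-0.3,0.7]$. Because $\Delta_1-\Delta_2=\mathcal S(r_1,y)-\mathcal S(r_2,y)$, differentiation gives

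$$\widetilde{\mathcal R}_1'(s)=\eta\,\phi''(0.3+s)(0.2-s),\qquad\ell'(s)=\tfrac s4\,\phi''(\tfrac12+\tfrac s2).$$

The rent is smooth near $0$ with positive slope, so (S2)–(S4) hold. At the points $s_k=2(2\pi k)^{-1/2}\to0$, however,

$$\ell''(s_k)=\tfrac14-\tfrac1{s_k}\to-\infty.$$

Suppose the maximizer $s(\varepsilon)$ were unique for all $\varepsilon\in(0,\varepsilon_0]$. The gain is jointly continuous in $(\varepsilon,s)$, so limits of maximizers are maximizers. As the range of $s$ is compact, $s(\varepsilon)$ would be continuous. By Theorem 1(b), it is positive for small $\varepsilon$ and tends to $0$. For every large $k$ it would therefore equal $s_k$ at some $\varepsilon_k\le\varepsilon_0$.

The second derivative of the gain at that point is $\varepsilon_k\widetilde{\mathcal R}_1''(s_k)-\ell''(s_k)$, which is positive for large $k$. This is impossible at an interior maximum. □
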